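# Optimal proposals for learning the posterior density from simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where a black-box simulator should be run when the goal is the whole posterior density at the observed data, with no tolerance. The criterion is the local minimax Kullback–Leibler risk as the simulation budget grows. We assume $d$ parameters with a compactly supported prior, $k$ continuous data values, and a log-likelihood in a Sobolev ball of integer order $\beta>k/2$ around a smooth reference. We obtain the risk with its exact constant and show that the optimal proposal is

$$q^*\propto\sqrt{\text{prior}\times\text{posterior}^{\,\nu}},\qquad \nu=\frac{d+k}{2\beta-k}.$$

The lower bound holds for every sequential scheme and every estimator. It is attained by a single two-round scheme that knows neither the posterior, nor $\beta$, nor the radius of the ball. The geometric mean of prior and posterior is optimal at $\beta=k+d/2$. Above that smoothness, for a uniform prior and a non-constant likelihood, proposing from the posterior is strictly less efficient than proposing from the prior.

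## 1 Introduction

Approximate Bayesian Computation (ABC) draws parameters $\theta$ from a prior $\pi$, runs a simulator at each draw, and keeps the draws whose output lands near the observed data $x_0$. Density-estimation methods make fuller use of the same runs. They fit a smooth model to the pairs $(\theta,x)$ and read off the posterior $p$ at $x_0$ (Papamakarios and Murray, 2016; Papamakarios et al., 2019).

In both approaches the parameters can be drawn from a proposal $q$, which sequential methods update between rounds. A proposal concentrated at the posterior mode produces many outputs near $x_0$. It also neglects the tails, where the likelihood is small and its logarithm is hardest to estimate. Which balance gives the best posterior for a given number of simulations?

For weighted ABC samples, the effective sample size per simulation is maximized by the geometric mean $q\propto\sqrt{\pi p}$ (Fearnhead and Prangle, 2012; see also Prangle, 2016). Alsing, Wandelt and Feeney (2018) treated the choice as a variational problem over all densities, and showed that the gain from this proposal can be exponential in the number of parameters.¹ Forrow and Baker (2021) optimize for a given posterior expectation instead. For density estimation, practice varies. Proposals in use include the current posterior (Papamakarios et al., 2019), the geometric mean (Alsing et al., 2019), a truncated prior (Deistler et al., 2022) and greedy acquisition rules (Järvenpää et al., 2019). We know of no result identifying the best choice, or the exact accuracy that a sequential scheme can reach.

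The closest theory is that of sharp nonparametric risk bounds, begun by Pinsker (1980) and extended to regression designs by Golubev and Nussbaum (1990). Efromovich (2007, 2008) found sharp constants and optimal designs for the integrated squared error of a conditional density and of a heteroscedastic regression function. Bertin et al. (2016) obtained adaptive rates for a conditional density at one value of the conditioning variable. Our problem combines several features: only the slice $x=x_0$ is scored, the loss is weighted by the unknown posterior, and the best design depends on the unknown smoothness.

In this paper we solve this problem to first order, for Kullback–Leibler (KL) loss and local Sobolev classes of log-likelihoods. The solution gives each continuous positive proposal an exact efficiency, bounds all sequential schemes, and shows that two rounds suffice. The filter we use combines Pinsker's argument with the hardest one-dimensional subproblems of Donoho and Liu (1991). The lower bound uses the van Trees inequality (Gill and Levit, 1995). The adaptive step draws on Bickel and Ritov (1988) and Goldenshluger and Lepski (2011).

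¹ Their criterion is a ratio $A[q]/B[q]$. Once the density of the accepted points is normalized, $A[q]$ cancels and the effective sample size per simulation is proportional to $1/B[q]$, with $B[q]=\int\pi p/q$. Their geometric mean approximation is therefore the exact optimum of that quantity.

## 2 Optimal proposal densities for posterior estimation

Let $d,k\ge1$ and $D=d+k$. The prior is continuous and positive on its support $\Theta\subset\mathbb R^d$, a compact set of positive volume whose boundary has volume zero. A *simulator* is a conditional density $f(x|\theta)$ on $\mathbb R^k$ that can be run at any $\theta$ in a bounded open box $\Theta^+\supset\Theta$. We write $L_f=f(x_0|\cdot)$ and $p_f\propto\pi L_f$.

A *scheme* with budget $n$ chooses each $\theta_i\in\Theta^+$ as an arbitrary randomized function of the earlier results, and receives a fresh draw $x_i\sim f(\cdot|\theta_i)$. It then returns a density $\hat p$.

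Smoothness is required only on $U=\Theta^+\times X$, where $X$ is a bounded open box containing $x_0$. Fix an integer $\beta>k/2$ and a radius $R>0$. Fix also a reference simulator $f_0$ that is positive and $C^\beta$ on $\bar U$, with $\int_Xf_0(x|\theta)dx<1$ for $\theta\in\Theta$. Let $\mathcal F_n$ be the set of simulators that equal $f_0e^u$ on $U$, where $u\in C^\beta(\bar U)$ and

$$\|u\|_\infty\le\rho:=\frac1{\log n},\qquad |u|_\beta^2:=\int|\nabla^\beta u|^2\le R .$$

Here $\nabla^\beta u$ is the tensor of all derivatives of order $\beta$ in $(\theta,x)$. The local risk of a scheme is

$$\mathcal R_n=\sup_{f\in\mathcal F_n}\mathbb E_f\,\mathrm{KL}(p_f\,\|\,\hat p).$$

Write $L$ and $p$ for the likelihood and posterior of $f_0$, and let $Z=\int\pi L$. Put

$$\nu=\frac{d+k}{2\beta-k},\qquad \gamma=\frac1{1+\nu}=\frac{2\beta-k}{2\beta+d},\qquad B_\nu[q]=\int_\Theta\frac{\pi\,p^\nu}{q}\,d\theta ,$$

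where $q$ is a continuous positive probability density on $\Theta$. With the constant $V=V(d,k,\beta)$ of Eq. (4) below, define

$$r_n[q]=\frac12\min_{\mu>0}\Big\{\mu R+\frac{VB_\nu[q]}{Zn}\mu^{-\nu}\Big\}=\frac12\Big(\frac R{1-\gamma}\Big)^{1-\gamma}\Big(\frac{VB_\nu[q]}{\gamma Zn}\Big)^{\gamma}.\tag{1}$$

By the Cauchy–Schwarz inequality, $B_\nu$ has the unique minimizer

$$q^*\propto\sqrt{\pi\,p^\nu},\qquad B_\nu[q^*]=\Big(\int_\Theta\sqrt{\pi p^\nu}\Big)^2 .\tag{2}$$

We say that a scheme has *allocation* $q$ if, for every closed cube $Q\subset\Theta$, the expected fraction of the $\theta_i$ in $Q$ is at most $\int_Qq+o(1)$, uniformly over $\mathcal F_n$.

**Theorem.** *Under the assumptions above, the following hold as $n\to\infty$.*

*(i) Every scheme, even one that knows $(f_0,\beta,R)$, satisfies $\liminf\mathcal R_n/r_n[q^*]\ge1$. If it has allocation $q$, then $\liminf\mathcal R_n/r_n[q]\ge1$.*

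*(ii) There is one two-round scheme, independent of $(f_0,\beta,R)$, with $\mathcal R_n/r_n[q^*]\to1$ for every such triple. Its first round uses $O(n/\log n)$ simulations to compute a posterior estimate $\tilde p$ and an exponent $\hat\nu$. Its second round draws from a density proportional to $\sqrt{\pi\tilde p^{\,\hat\nu}}$, extended to a shrinking neighborhood of $\Theta$.*

*(iii) For every $q$, some scheme with allocation $q$ has $\mathcal R_n/r_n[q]\to1$.*

The risk depends on $n$ and $q$ only through $n/B_\nu[q]$. One simulation from $q$ is therefore asymptotically worth

$$\omega[q]=\frac{B_\nu[\pi]}{B_\nu[q]}\tag{3}$$

simulations from the prior. We call $\omega[q]$ the *sampling efficiency*.

### 2.1 The optimal filter

Write $\zeta=(\xi,\eta)\in\mathbb R^d\times\mathbb R^k$ for the Fourier variable, and $\langle g\rangle=(2\pi)^{-k}\int g\,d\eta$. In factors $2\pi$, the symbol $\pi$ is the number. Let $\lambda(\xi)$ be the smallest $\lambda\ge0$ for which

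$$\Big\langle\frac{|\zeta|^{2\beta}}{(\lambda+|\zeta|^{2\beta})^2}\Big\rangle\le1 .$$

The left side decreases continuously and strictly to zero in $\lambda$. At $\lambda=0$ it is a multiple of $|\xi|^{k-2\beta}$. Hence $\lambda(\xi)$ is continuous and radial, and it is positive exactly on an open ball $\Xi$ around the origin. Define

$$\kappa(\zeta)=\frac{\lambda(\xi)}{\lambda(\xi)+|\zeta|^{2\beta}},\qquad V=(2\pi)^{-D}\!\int\kappa^2\,d\zeta,\qquad \Lambda=(2\pi)^{-d}\!\int\lambda\,d\xi.\tag{4}$$

For $\xi\in\bar\Xi$, let $\psi_\xi$ be the function on $\mathbb R^k$ with Fourier transform $\hat\psi_\xi=1/(\lambda(\xi)+|\zeta|^{2\beta})$. Put $T_\xi=\psi_\xi(0)$ and $N_\xi=\int\psi_\xi^2$. The definitions give

$$\langle|\zeta|^{2\beta}\hat\psi_\xi^2\rangle=1,\qquad T_\xi=1+\lambda(\xi)N_\xi,\qquad V=(2\pi)^{-d}\!\int_\Xi\lambda(\xi)^2N_\xi\,d\xi.\tag{5}$$

A real kernel $K\in C_c^\infty(\mathbb R^D)$ has *order* $\beta$ if it integrates to one and its moments of degrees $1,\dots,\beta-1$ vanish. Write $K_h=h^{-D}K(\cdot/h)$ and $M_\beta(K)=\sup_\xi\langle|1-\hat K|^2|\zeta|^{-2\beta}\rangle$.

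**Lemma.** *(a) If $K$ has order $\beta$, then $M_\beta(K)<\infty$, and every $F\in C_c^\beta(\mathbb R^D)$ satisfies*

$$\int(K_h*F-F)^2(\theta,x_0)\,d\theta\le M_\beta(K)\,h^{2\beta-k}\,|F|_\beta^2 .$$

*(b) For every $\epsilon>0$, some $K$ of order $\beta$ has $M_\beta(K)\le1+\epsilon$ and $\int K^2\le(1+\epsilon)V$.*

*Proof.* (a) We have $|1-\hat K|\le C\min(1,|\zeta|^\beta)$, and $\langle\min(1,|\eta|^{-2\beta})\rangle$ is finite because $2\beta>k$. So $M_\beta(K)<\infty$. The Fourier transform in $\theta$ of the error is $\langle(\hat K(h\zeta)-1)\hat F(\zeta)e^{i\eta\cdot x_0}\rangle$. Apply Cauchy–Schwarz in $\eta$ with weight $|\zeta|^{2\beta}$, and then Plancherel's identity in $\xi$.

(b) By construction, $\langle(1-\kappa)^2|\zeta|^{-2\beta}\rangle\le1$ for all $\xi$. By the triangle inequality it suffices to make $\hat K-\kappa$ arbitrarily small in $L^2$, and bounded by an arbitrarily small multiple of $\min(1,|\zeta|^\beta)$.

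The function $\kappa$ is even, continuous and square integrable, and it vanishes at infinity. Near the origin, $1-\kappa=O(|\zeta|^{2\beta})$. Replacing $\kappa$ by $1$ on a small ball and smoothing elsewhere therefore gives an even $\kappa_1\in C_c^\infty$, equal to one near zero, that approximates $\kappa$ in both senses.

The inverse transform $K_1$ of $\kappa_1$ is a Schwartz function. Cut it off smoothly far from the origin, and add small multiples of fixed bump functions to restore its moments of degree below $\beta$. The resulting $K$ makes $\|K-K_1\|_2$ and $\int(1+|z|^\beta)|K-K_1|\,dz$ arbitrarily small. Taylor's formula for $\hat K-\kappa_1$ completes the proof. ∎

### 2.2 A lower bound for all sequential schemes

We prove (i) by averaging the risk over random simulators. Fix a density $q$ and a small $\epsilon>0$. Constants in $O(\epsilon)$ do not depend on $\epsilon$ or $n$, while $C$ and $c$ may depend on $\epsilon$.

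#### 2.2.1 A least favorable family

Choose closed cubes $Q\subset\Theta$ of side $\delta$, with disjoint interiors, that cover all but volume $\epsilon$ of $\Theta$. Take $\delta$ so small that $\log\pi$, $\log L$ and $\log q$ vary by at most $\epsilon$ on each cube. On these functions and on $p$, a subscript $Q$ denotes the value at the center. Let $\chi_Q$ be smooth and supported inside $Q$, with $0\le\chi_Q\le1$ and $\int_Q(1-\chi_Q)\le\epsilon|Q|$. Put

$$\sigma_Q^2=\frac1{nq_QL_Q},\qquad h_Q^{2\beta-k}=\frac\mu{p_Q},\qquad g_Q=\frac{|Q|\,\pi_Q\,p_Q^\nu}{q_Q}.$$

Then $\sum_Qg_Q=(1+O(\epsilon))B_\nu[q]$ and

$$|Q|\,p_Q\,\sigma_Q^2\,h_Q^{-D}=\frac{\mu^{-\nu}g_Q}{Zn}.\tag{6}$$

Choose $\mu$ so that

$$\frac{\Lambda\,\mu^{-1-\nu}}{Zn}\sum_Qg_Q=(1-2\epsilon)R .\tag{7}$$

Thus $\mu\asymp n^{-\gamma}$ and $h_Q\asymp n^{-1/(2\beta+d)}$.

The map $\xi\mapsto\psi_\xi$ is continuous from $\bar\Xi$ into the Sobolev space $H^\beta(\mathbb R^k)$, by dominated convergence. One fixed mollification and cutoff therefore gives smooth functions $\tilde\psi_\xi=\tilde\psi_{-\xi}$, uniformly bounded with their derivatives and supported in a fixed ball. We choose them so that $T_\xi$, $N_\xi$ and the first quantity in (5) change by factors within $1\pm\epsilon$.

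Consider one cube, and drop the subscript on $h$ and $\sigma$. Let $w$ range over the nonzero points of $(2\pi/\delta)\mathbb Z^d$ with $hw\in\Xi$. For each pair $\pm w$, let $e_w$ and $e_{-w}$ be $\sqrt{2/|Q|}\cos(w\cdot\theta)$ and $\sqrt{2/|Q|}\sin(w\cdot\theta)$. These functions are orthonormal on $Q$ and orthogonal to constants, and

$$e_w^2+e_{-w}^2=2/|Q|\quad\text{everywhere}.\tag{8}$$

This identity will prevent a scheme from gaining by its placement of simulations inside a cube. Define

$$\varphi_w=\chi_Q(\theta)\,e_w(\theta)\,\tilde\psi_{hw}\Big(\frac{x-x_0}h\Big),\qquad u=\sum_Q\sum_wa_w\varphi_w ,$$

where the $a_w$ are independent centered Gaussians with variances $v_w=\sigma^2h^{-k}\lambda(hw)$. We will use the Riemann sums

$$\sum_w\lambda(hw)=|Q|h^{-d}(\Lambda+o(1)),\qquad\sum_w\lambda(hw)^2N_{hw}=|Q|h^{-d}(V+o(1)).\tag{9}$$

We claim that the event $\mathcal G=\{|u|_\beta^2\le R,\ \|u\|_\infty\le\rho\}$ has probability at least $1-e^{-n^c}$ for large $n$.

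First omit the factor $\chi_Q$. Parseval's identity and (5) bound the integral of $|\nabla^\beta u|^2$ over $Q\times\mathbb R^k$ by $(1+\epsilon)h^{k-2\beta}\sum a_w^2$. For derivatives of lower order the bound is $Ch^{k-2\beta+2}\sum a_w^2$. Restoring $\chi_Q$ by Leibniz's rule gives

$$|u|_\beta^2\le(1+\epsilon+o(1))\sum_Qh_Q^{k-2\beta}\sum_wa_w^2 .$$

By (6), (7) and (9), the double sum has mean $(1-2\epsilon)R+o(1)$. Its terms are independent squared Gaussians with means $O(n^{-d/(2\beta+d)})$, so Bernstein's inequality gives the required probability.

Next, $u$ has variance $O(n^{-\gamma})$ at each point, and its Lipschitz constant is at most $n^C\max|a_w|$. A union bound over the coefficients and over a grid of polynomial size gives $\|u\|_\infty\le\rho$ with the required probability. This proves the claim.

To obtain a simulator for every coefficient vector $a$, choose a smooth $\tau$ with $\tau(t)=t$ for $|t|\le\rho$, $|\tau|\le2\rho$ and $|\tau'|\le1$. Set $f_a=f_0e^{\tau(u)}$ for $x\in X$. For $x\notin X$, multiply $f_0(\cdot|\theta)$ by the factor that normalizes $f_a(\cdot|\theta)$. This factor is $1+O(h^k)$, because $u$ vanishes for $|x-x_0|>Ch$ and the mass of $f_0$ outside $X$ is bounded below on $\Theta$. On $\mathcal G$ we have $f_a\in\mathcal F_n$.

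#### 2.2.2 The Bayes risk

Fix any scheme. Its risk $\mathcal R_n$ is at least its average risk under the law of $a$ conditioned on $\mathcal G$. That average can only decrease if $\hat p$ is replaced by $\bar p$, the conditional mean of $p_{f_a}$ given $\mathcal G$ and the whole run.

On $\mathcal G$ we have $|\log(p_{f_a}/p)|\le2\rho$, so $\hat u=\log(\bar p/p)$ also satisfies $|\hat u|\le2\rho$. With $t=\log(\bar p/p_{f_a})$, it follows that on $\mathcal G$

$$\mathrm{KL}(p_{f_a}\|\bar p)=\int p_{f_a}(e^t-1-t)\ge\tfrac12e^{-6\rho}\int p\,t^2 .$$

The function $t$ differs from $\hat u-u(\cdot,x_0)$ by a constant. Put $y_w=\int_Qu(\theta,x_0)e_w\,d\theta$ and $\hat y_w=\int_Q\hat u\,e_w\,d\theta$. Bessel's inequality gives

$$\mathcal R_n\ge\frac{1-O(\epsilon)}2\sum_Qp_Q\sum_w\mathbb E(\hat y_w-y_w)^2-o(n^{-\gamma}).\tag{10}$$

The expectation here is under the unconditioned Gaussian law. The event $\mathcal G^c$ is negligible because the sum of squares is at most $C(1+\|u\|_\infty)^2$, whose moments grow at most polynomially in $n$.

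The likelihood ratio of the run under $a$, relative to $a=0$, is $\prod_i(f_a/f_0)(x_i|\theta_i)$, since the rule for choosing $\theta_i$ cancels. It is bounded, with bounded derivatives in $a$. Its logarithmic derivative $S_w$ in $a_w$ is a sum of martingale differences. Integration by parts in $a_w$ gives

$$\mathbb E\big[(\hat y_w-y_w)(S_w-a_w/v_w)\big]=\frac{\partial y_w}{\partial a_w}=\tilde\psi_{hw}(0)\int_Q\chi_Qe_w^2\ge(1-O(\epsilon))T_{hw}.$$

Writing $I_w=\mathbb ES_w^2$, Cauchy–Schwarz yields the van Trees bound

$$\mathbb E(\hat y_w-y_w)^2\ge\frac{(1-O(\epsilon))\,T_{hw}^2}{I_w+1/v_w}.\tag{11}$$

A simulation outside $Q$ contributes nothing to $I_w$. One at $\theta\in Q$ contributes

$$\int_X\tau'(u)^2\varphi_w^2f_a\,dx+\frac{\big(\int_X\tau'(u)\varphi_wf_a\,dx\big)^2}{1-\int_Xf_a\,dx}\le(1+O(\epsilon))\,L_Q\,e_w(\theta)^2\,h^kN_{hw},$$

because the second term is $O(h^k)$ times the first, by Cauchy–Schwarz.

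Define $s_Q$ so that the expected number of simulations in $Q$ is $ns_Qq_Q|Q|$. By (8),

$$\tfrac12(I_w+I_{-w})\le(1+O(\epsilon))\,s_Q\,\sigma^{-2}h^kN_{hw}.$$

Averaging (11) over each pair and using convexity of the reciprocal gives

$$\sum_w\mathbb E(\hat y_w-y_w)^2\ge(1-O(\epsilon))\,\sigma^2h^{-k}\sum_w\frac{\lambda T^2}{1+s_Q\lambda N},$$

where $\lambda,T,N$ are evaluated at $hw$. Each summand is convex in $s_Q$. Since $T=1+\lambda N$, its tangent at $s_Q=1$ is $\lambda+(2-s_Q)\lambda^2N$. Insert this into (10), and use (6), (7) and (9):

$$\mathcal R_n\ge\frac{1-O(\epsilon)}2\Big\{(1-2\epsilon)\mu R+\frac{V\mu^{-\nu}}{Zn}\sum_Q(2-s_Q)g_Q\Big\}-o(n^{-\gamma}).$$

If the scheme has allocation $q$, then $s_Q\le1+O(\epsilon)$ for large $n$. For an arbitrary scheme, take $q=q^*$. Then $g_Q=B_\nu[q^*]\,q_Q^*|Q|$, and the budget constraint $\sum s_Qq^*_Q|Q|\le1$ gives $\sum s_Qg_Q\le B_\nu[q^*]$.

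In both cases $\sum(2-s_Q)g_Q\ge(1-O(\epsilon))B_\nu[q]$. Comparing with (1) and letting $\epsilon\to0$ proves (i). ∎

### 2.3 A two-round approximation to the optimal proposal

Fix an integer $m>k/2$ and a small $\epsilon>0$. Let $\mathcal T_m$ be the set of admissible triples $(f_0,\beta,R)$ with

$$\beta\le m,\qquad 1/m\le R\le m,\qquad\|\log f_0\|_{C^\beta(\bar U)}\le m.$$

We first construct a scheme for each $(m,\epsilon)$. All bounds below are uniform over $\mathcal T_m$ and $f\in\mathcal F_n$. We write $Y\lessapprox Y'$ if $Y\le(1+C_m\epsilon)Y'$ for large $n$, with $C_m$ independent of $\epsilon$. Other constants may depend on both $m$ and $\epsilon$.

#### 2.3.1 Candidate proposals and estimators

Extend $\pi$, and with it $p=\pi L/Z$, to a positive continuous function on the closure of $\Theta^+$. Let $\Theta_\delta$ be the closed $\delta$-neighborhood of $\Theta$. Choose $\delta\le\epsilon$ so small that:

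- $\Theta_\delta\times\{|x-x_0|\le\delta\}\subset U$;
- $\Theta_\delta\setminus\Theta$ has volume at most $\epsilon$;
- $\log\pi$ and $\log f_0$ vary by at most $\epsilon$ over distances up to $2\delta$.

Take finitely many smooth functions $\chi_j(\theta)$, $j\ge1$, whose supports $\Theta_j\subset\Theta_\delta$ have diameter at most $\delta$. Require $\sum_j\chi_j^2\le1$, with equality on $\Theta$. Pick points $\theta^j\in\Theta_j$.

The first round draws parameters uniformly from $\Theta^+$. Use $\lceil\rho n\rceil$ of these simulations to form a histogram estimate $\tilde L$ of $L$, with sufficiently small fixed cells, and clip it to $[e^{-m},e^m]$. By Hoeffding's inequality, $|\log(\tilde L/L)|\le\epsilon$ on $\Theta_\delta$ with probability $1-o(1/n)$. We condition on such a value of $\tilde L$. Put

$$\tilde p=\frac{\pi\tilde L}{\int_\Theta\pi\tilde L},\qquad\|g\|_*^2=\int_\Theta\frac{\tilde p}{2\tilde L^2}\,g^2 .$$

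A *candidate* $\alpha=(\beta',\mu)$ consists of an integer $\beta'\in(k/2,m]$ and a number $\mu=tn^{-\gamma'}$. Here $\gamma',\nu',V'$ are the constants associated with $\beta'$. The factor $t$ ranges over a finite geometric grid of ratio $1+\epsilon$, wide enough to bracket the minimizer in (1) throughout $\mathcal T_m$.

The candidate uses the kernel $K$ from part (b) of the Lemma for $\beta'$, and

$$q_\alpha\propto\sqrt{\pi\tilde p^{\,\nu'}}\ \text{ on }\Theta_\delta,\qquad h_j^{2\beta'-k}=\mu/\tilde p(\theta^j).$$

From the $n'=n-O(\rho n)$ second-round simulations, drawn independently from $q_\alpha$, it computes

$$\hat F_j(\theta)=\frac1{n'}\sum_i\frac{\chi_j(\theta_i)}{q_\alpha(\theta_i)}K_{h_j}(\theta-\theta_i,\,x_0-x_i),\qquad\hat L_\alpha=\sum_j\chi_j\hat F_j .\tag{12}$$

This is an importance-weighted ABC estimate with a signed kernel. Its mean is

$$A_\alpha f=\sum_j\chi_j\,\big(K_{h_j}*(\chi_jf)\big)(\cdot,x_0).$$

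Clip $\hat L_\alpha$ to $[e^{-2\epsilon}\tilde L,e^{2\epsilon}\tilde L]$, call the result $\check L$, and return $\hat p\propto\pi\check L$ on $\Theta$. For large $n$ the clipping interval contains $L_f$, so clipping reduces the error. With $z=\check L/L_f\in[e^{-4\epsilon},e^{4\epsilon}]$,

$$\mathrm{KL}(p_f\|\hat p)\le\int_\Theta p_f\,(z-1-\log z)\lessapprox\|\hat L_\alpha-L_f\|_*^2.\tag{13}$$

We bound the variance and the bias using the inequality

$$\Big\|\sum_j\chi_jG_j\Big\|_*^2\le\sum_j\Big(\sup_{\Theta_j}\frac{\tilde p}{2\tilde L^2}\Big)\int G_j^2 ,\tag{14}$$

which holds for any functions $G_j$ by Cauchy–Schwarz.

*Variance.* The second moment of one summand in (12) gives

$$\int\operatorname{Var}\hat F_j\,d\theta\lessapprox\frac{V'}{nh_j^D}\int\chi_j^2\frac{L}{q_\alpha}.$$

Since $h_j^{-D}=(\tilde p(\theta^j)/\mu)^{\nu'}$, inequality (14) shows that for every candidate

$$\mathbb E\|\hat L_\alpha-A_\alpha f\|_*^2\lessapprox v_\alpha:=\frac{V'\mu^{-\nu'}}{2n}\int_{\Theta_\delta}\frac{\tilde p^{\,1+\nu'}}{\tilde L\,q_\alpha}.\tag{15}$$

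The number $v_\alpha$ can be computed from the first round, and $v_\alpha\asymp n^{-\gamma'}$.

*Bias.* Suppose now that $\beta'$ equals the true $\beta$. Let $\chi_0(x)\in[0,1]$ be a smooth cutoff that equals one near $x_0$ and vanishes for $|x-x_0|>\delta$. For large $n$ we may replace $\chi_jf$ in $A_\alpha f$ by

$$\chi_0\chi_jf=F_j^0+F_j^1,\qquad F_j^0=\chi_0\chi_jf_0,\qquad F_j^1=F_j^0\,(e^u-1).$$

By Taylor's formula, $F_j^0$ has squared bias $O(h_j^{2\beta})=o(\mu)$.

For $F_j^1$ we use the Gagliardo–Nirenberg inequality on the box $U$ (Nirenberg, 1959): for $1\le l<\beta$,

$$\|\nabla^lu\|_{L^{2\beta/l}(U)}\le C\big(\|u\|_\infty^{1-l/\beta}|u|_\beta^{l/\beta}+\|u\|_\infty\big).$$

The right side is $o(1)$. Expand $\nabla^\beta F_j^1$. Apart from $F_j^0e^u\nabla^\beta u$, each term is a bounded function times either $e^u-1$ or a product of derivatives of $u$. In such a product the orders lie between $1$ and $\beta-1$ and sum to at most $\beta$. By Hölder's inequality these terms are $o(1)$ in $L^2$. Thus

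$$|F_j^1|_\beta^2\le\int(F_j^0)^2|\nabla^\beta u|^2+o(1).\tag{16}$$

Combining (14), (16) and the Lemma gives

$$\|A_\alpha f-L_f\|_*^2\lessapprox\frac\mu2\sum_j\int\chi_j^2|\nabla^\beta u|^2+o(\mu)\lessapprox\frac{\mu R}2 .$$

For $\beta'=\beta$ we also have $v_\alpha\lessapprox V\mu^{-\nu}B_\nu[q^*]/(2Zn)$. By (1), there is therefore a candidate $\alpha^*$ of smoothness $\beta$ with

$$v_{\alpha^*}+\|A_{\alpha^*}f-L_f\|_*^2\lessapprox r_n[q^*].\tag{17}$$

#### 2.3.2 Learning the exponent

The scheme must select its candidate before the second round. This is possible because a small first round can measure a squared bias much more accurately than it can estimate the likelihood.

Fix a kernel $J$ of order $m$. For each integer $\beta''\in(k/2,m]$, define

$$\bar A_{\beta''}f=(J_b*f)(\cdot,x_0),\qquad b=\rho\,n^{-1/(2\beta''+d)}.$$

Multiply $f$ by a fixed cutoff equal to one near $\Theta\times\{x_0\}$. The product has bounded $|\cdot|_\beta$, by the argument for (16). Part (a) of the Lemma then gives

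$$\|\bar A_{\beta''}f-L_f\|_*^2\le C\rho\,n^{-\gamma}\qquad\text{whenever }\beta''\le\beta .\tag{18}$$

For a candidate $\alpha=(\beta',\mu)$ and $\beta''\le\beta'$, we estimate

$$\Delta(\alpha,\beta'')=\|A_\alpha f-\bar A_{\beta''}f\|_*^2 .$$

One uniform simulation gives an unbiased estimate $G$ of the function $A_\alpha f-\bar A_{\beta''}f$. It is a sum of a fixed number of kernels with bounded coefficients. For large $n$ their bandwidths $h$ are all at least $b$.

Each of these kernels is bounded by $Ch^{-D}$, and vanishes unless both $|x_i-x_0|\le Ch$ and $|\theta-\theta_i|\le Ch$. The density of $(\theta_i,x_i)$ is bounded on $U$. Direct integration and Young's convolution inequality therefore show that the covariance operator $\Gamma$ of $G$, for the norm $\|\cdot\|_*$, satisfies

$$\operatorname{tr}\Gamma\le Cb^{-D},\qquad\|\Gamma\|\le Cb^{-k}.$$

Average $G$ over each of two new independent batches of size $s=\lceil\rho^2n\rceil$, and take the inner product of the two averages. The result is unbiased for $\Delta$. Its variance is at most

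$$\frac{2\Delta\|\Gamma\|}s+\frac{\|\Gamma\|\operatorname{tr}\Gamma}{s^2}\le C\,b^d(\log n)^{2D+4}\,(\Delta+n^{-\gamma''})\,n^{-\gamma''},$$

where $\gamma''$ is the exponent associated with $\beta''$. As $d\ge1$, Chebyshev's inequality shows that its error exceeds $\rho(\Delta+n^{-\gamma''})$ with probability at most $n^{-c}$.

Let $\hat\Delta$ be the median of $2\lceil\log n\rceil+1$ independent repetitions. The same batches serve all pairs $(\alpha,\beta'')$, so the first round has size $O(\rho n)$. With probability $1-o(1/n)$, simultaneously for these finitely many pairs,

$$|\hat\Delta-\Delta|\le\rho\,(\Delta+n^{-\gamma''}).\tag{19}$$

Run the second round with a candidate $\hat\alpha$ that minimizes

$$S(\alpha)=v_\alpha+\max_{\beta''\le\beta'}\big(\hat\Delta(\alpha,\beta'')-\rho\,n^{-\gamma''}\big)_+ .$$

By (17), (18) and (19),

$$S(\hat\alpha)\le S(\alpha^*)\le v_{\alpha^*}+(1+\rho)\max_{\beta''\le\beta}\Delta(\alpha^*,\beta'')\lessapprox r_n[q^*].$$

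A candidate with $\beta'<\beta$ has $v_\alpha\asymp n^{-\gamma'}\gg n^{-\gamma}$, so it is not selected. The maximum in $S(\hat\alpha)$ therefore includes $\beta''=\beta$, and (19) gives

$$v_{\hat\alpha}+(1-\rho)\Delta(\hat\alpha,\beta)\le S(\hat\alpha)+2\rho\,n^{-\gamma}.$$

By (18), it follows that

$$v_{\hat\alpha}+\|A_{\hat\alpha}f-L_f\|_*^2\lessapprox r_n[q^*].$$

Together with (13) and (15), this bounds the conditional risk of the second round. The first round fails with probability $o(1/n)$, and clipping keeps the loss bounded when it does. Hence $\mathcal R_n\lessapprox r_n[q^*]$.

For each $m$, choose $\epsilon\le1/m$ and an increasing threshold $n_m$ such that $\mathcal R_n\le(1+1/m)r_n[q^*]$ on $\mathcal T_m$ for all $n\ge n_m$. Use the $m$th scheme when $n_m\le n<n_{m+1}$. Every admissible triple belongs to $\mathcal T_m$ for all large $m$, so together with (i) this proves (ii).

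For (iii), extend $q$ to a positive continuous function on the closure of $\Theta^+$. Give every candidate its normalized restriction to $\Theta_\delta$ as the proposal. The scheme then has allocation $q$. The argument above applies with $B_\nu[q]$ in place of $B_\nu[q^*]$, and with constants that may depend on $q$. ∎

### 2.4 Examples

#### 2.4.1 The prior, the posterior and their geometric mean

Let $p_\nu\propto p^\nu$ be the normalized tempered posterior on $\Theta$. Equations (2) and (3) become

$$\omega[q]=\Big(\int\frac{\pi\,p_\nu}q\Big)^{-1},\qquad\omega[q^*]=\Big(\int\sqrt{\pi\,p_\nu}\Big)^{-2}.$$

The efficiency is thus the reciprocal of the functional $B[q]$ of Alsing, Wandelt and Feeney (2018), evaluated at a tempered posterior. By the Theorem, $\omega[q^*]$ is the largest asymptotic saving over prior sampling available to any sequential scheme in this setting.

Unless $p$ is constant, the geometric mean is optimal exactly when $\nu=1$, that is, when $\beta=k+d/2$. As $\beta\to\infty$, the optimal proposal tends to the normalized $\sqrt\pi$. A very smooth likelihood calls for a broad proposal.

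**Corollary.** *Suppose that the prior is uniform and $L$ is not almost everywhere constant on $\Theta$. Then $\omega[p]<1$ if $\beta>k+d/2$, $\omega[p]=1$ if $\beta=k+d/2$, and $\omega[p]>1$ if $\beta<k+d/2$.*

*Proof.* Taking expectations under the prior, $B_\nu[p]=\mathbb Ep^{\nu-1}$ and $B_\nu[\pi]=\mathbb Ep^\nu/\mathbb Ep$. Hence

$$B_\nu[\pi]-B_\nu[p]=\operatorname{Cov}(p,p^{\nu-1})/\mathbb Ep,$$

which has the sign of $\nu-1$. ∎

In the smooth regime, a scheme with the posterior as its allocation therefore has larger local risk than optimal estimation from prior simulations, whatever estimator it uses.

#### 2.4.2 Improvement as a function of smoothness and dimension

Take $k=d$, the reference simulator $x\sim\mathcal N(\theta,I)$, the observation $x_0=0$, and a uniform prior on $[-A,A]^d$. Let $q_s$ be $\mathcal N(0,sI)$ restricted to this box. The optimal proposal is $q_{2/\nu}$. Gaussian integration gives, as $A\to\infty$,

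$$\omega[q^*]\sim\Big(\frac{\nu A^2}{2\pi}\Big)^{d/2},\qquad\frac{\omega[q_s]}{\omega[q^*]}\to\begin{cases}\Big(\dfrac{4(\nu s-1)}{\nu^2s^2}\Big)^{d/2},&\nu s>1,\\[2mm]0,&\nu s\le1.\end{cases}$$

The posterior corresponds to $s=1$ and the geometric mean to $s=2$. The perturbation kernel of Beaumont et al. (2009), applied to a Gaussian posterior, gives $s=3$. At fixed $\nu$, a mismatched variance costs a factor exponential in $d$. If $\nu s\le1$, the cost grows without bound as the prior widens. Table 1 shows that each of these three proposals is optimal at a different smoothness.

**Table 1.** Limiting efficiency relative to $q^*$ for $d=k=6$.

| $\beta$ | $\nu$ | Optimal $s$ | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|---|---|
| 4 | 6 | 1/3 | 0.17 | 0.029 | 0.009 |
| 6 | 2 | 1 | **1** | 0.42 | 0.17 |
| 9 | 1 | 2 | 0 | **1** | 0.70 |
| 12 | 2/3 | 3 | 0 | 0.42 | **1** |
| 15 | 1/2 | 4 | 0 | 0 | 0.70 |

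## 3 Conclusions

For local Sobolev classes of log-likelihoods and a compactly supported prior, we have found the exact first-order KL risk of learning a posterior from simulations. The optimal proposal is the geometric mean of the prior and a tempered posterior, with the temperature set by the smoothness and the two dimensions. No sequential scheme improves on the resulting constant. Two rounds attain it, and the first round can learn the temperature as well as the posterior.

The results are asymptotic in the budget at fixed dimension, and we give no bound on the budget at which the constants become accurate. The exponent $\nu$ is specific to KL loss and to Sobolev smoothness in the chosen coordinates. The lower bound applies to neural estimators, whereas attainment is proved for the kernel estimator (12).

## References

Alsing, J., Charnock, T., Feeney, S. and Wandelt, B. (2019). Fast likelihood-free cosmology with neural density estimators and active learning. *MNRAS* 488.

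Alsing, J., Wandelt, B. D. and Feeney, S. M. (2018). Optimal proposals for Approximate Bayesian Computation. arXiv:1808.06040.

Beaumont, M. A., Cornuet, J.-M., Marin, J.-M. and Robert, C. P. (2009). Adaptive approximate Bayesian computation. *Biometrika* 96.

Bertin, K., Lacour, C. and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Deistler, M., Gonçalves, P. J. and Macke, J. H. (2022). Truncated proposals for scalable and hassle-free simulation-based inference. *NeurIPS*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Ann. Statist.* 35.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* 35.

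Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. *J. R. Statist. Soc. B* 74.

Forrow, A. and Baker, R. E. (2021). Measuring the accuracy of likelihood-free inference. arXiv:2112.08096.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation. *Ann. Statist.* 39.

Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* 18.

Järvenpää, M., Gutmann, M. U., Pleska, A., Vehtari, A. and Marttinen, P. (2019). Efficient acquisition rules for model-based approximate Bayesian computation. *Bayesian Anal.* 14.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.

Papamakarios, G. and Murray, I. (2016). Fast ε-free inference of simulation models with Bayesian conditional density estimation. *NeurIPS*.

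Papamakarios, G., Sterratt, D. and Murray, I. (2019). Sequential neural likelihood. *AISTATS*.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Prangle, D. (2016). Lazy ABC. *Statist. Comput.* 26.
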